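# Optimality Criteria without Constraint Qualifications for Convex Semi-Infinite Problems of Degree at Most Three in the Index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex semi-infinite problems in $n$ variables whose index set is a convex polytope of any dimension and whose constraint function is a polynomial of degree at most three in the index. Semidefinite and copositive constraints have this form with degree two. We pass from immobile indices to *immobile tuples* of indices and prove optimality criteria that need neither a constraint qualification nor smoothness in the decision variable. In particular, a feasible point is optimal if and only if it remains optimal when the index set is replaced by at most $n$ suitable triangles (segments in degree two). If the constraints are affine in the decision variable and the ground set is polyhedral, optimality is equivalent to a multiplier rule with at most $n$ index terms. This rule contains the criterion of Kostyukova and Tchemisova for linear semidefinite problems. The number and the dimension of the simplices are best possible. The reduction can fail in degree four, and it fails for some linear problem on every compact convex index set that is not a polytope.

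**Key words.** Semi-Infinite Programming (SIP), Semidefinite Programming (SDP), immobile indices, polar forms, Constraint Qualification (CQ), optimality conditions.

**AMS subject classification.** 90C22, 90C25, 90C34, 90C46

## 1 Introduction

This paper concerns optimality conditions for convex Semi-Infinite Programming (SIP) problems with a multidimensional index set. Semidefinite Programming (SDP) is the best known special case, since a matrix inequality $\mathcal A(x)\preceq0$ is the system $t^T\mathcal A(x)t\le0$, $t\in[-1,1]^s$. Copositive constraints arise when the cube is replaced by the standard simplex. Cubic dependence on the index appears in constraints on third order tensors and in sign conditions on cubic splines.

Consider the problem

$$\min\ c(x)\quad\text{s.t. } x\in X:=\{x\in Q\subset\mathbb R^n:\ f(x,t)\le0\ \ \forall t\in T\subset\mathbb R^s\}.\tag{1}$$

For convex problems with the usual compactness and continuity assumptions, the Slater condition allows one to replace $T$ by $n$ points without changing the optimal value [3]. Without a constraint qualification (CQ), no finite set of points need suffice. The difficulty comes from the *immobile* indices, that is, those $t\in T$ with $f(x,t)=0$ for all $x\in X$.

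Kostyukova and Tchemisova used immobile indices to obtain optimality conditions for one-dimensional index sets [9]. In [10] they proved a CQ-free criterion for linear SDP in terms of the subspace of immobile indices, and proposed to extend it to convex SIP with a multidimensional index set. Polyhedral index sets were treated in [11] under additional assumptions on the immobile indices. Linear copositive problems were treated without such assumptions in [12, 13].

A second line of work begins with the facial reduction of Borwein and Wolkowicz [4]. It includes Ramana's exact dual for SDP [17, 18, 16] and the exact duals of Liu and Pataki for general conic problems [14]. For a general cone, the multipliers belong to the duals of its faces, which these results do not describe explicitly. There are also CQ-free conditions based on sequences of multipliers [7] and on general formulas for normal cones [5].

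Here we extend the criterion of [10] to all convex problems (1) in which $T$ is a polytope and $f(x,\cdot)$ has degree at most three. The dependence on $x$ may be nonlinear and nonsmooth, and nothing is assumed about the immobile indices. The multipliers are attached to at most $n$ tuples of at most three indices, whatever the dimension $s$. We also show that the reduction of the index set behind these criteria stops exactly at degree three and at polytopes.

Section 2 introduces admissible tuples and proves the main lemma. Section 3 contains a regularization algorithm, the optimality criteria and an example. In section 4 the criteria are compared with known ones. Section 5 proves sharpness, and section 6 concludes.

## 2 Convex semi-infinite programming problem: polar forms and regular sets

In sections 2 and 3 we make the following assumption, with $D=2$ or $D=3$.

**Assumption A.** *The set $Q$ is convex and $T$ is a convex polytope. The functions $c$ and $f(\cdot,t)$, $t\in T$, are real-valued and convex on $Q$. For each $x\in Q$, the function $f(x,\cdot)$ is a polynomial of degree at most $D$.*

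The *polar form* of $f(x,\cdot)$ is the unique symmetric function $F(x;t_1,\dots,t_D)$ that is affine in each $t_i$ and satisfies $F(x;t,\dots,t)=f(x,t)$; see [19]. It depends linearly on the coefficients of $f(x,\cdot)$. We write $F(x;\tau)$ for an ordered tuple $\tau\in T^D$, and $\operatorname{conv}\tau$ for the convex hull of the entries of $\tau$.

Given points $g_1,\dots,g_m$, a *word* is a sequence $\alpha=(\alpha_1\le\dots\le\alpha_D)$ in $\{1,\dots,m\}$. Put $g_\alpha=(g_{\alpha_1},\dots,g_{\alpha_D})$. For $\varepsilon_1+\dots+\varepsilon_m=1$ we have

$$f\Big(x,\sum_{i=1}^m\varepsilon_ig_i\Big)=\sum_\alpha N_\alpha\,\varepsilon^\alpha F(x;g_\alpha),\qquad \varepsilon^\alpha:=\varepsilon_{\alpha_1}\cdots\varepsilon_{\alpha_D},\tag{2}$$

where $N_\alpha>0$ is the number of rearrangements of $\alpha$. We write $\beta<\alpha$ if $\beta\ne\alpha$ and $\beta_j\le\alpha_j$ for all $j$.

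The following table defines the *predecessors* of each tuple. In it $u\ne v$, $v\ne w$, $d=v-u$ and $e=w-u$. Primes denote derivatives with respect to $t$.

| $\tau$ | predecessors of $\tau$ | $F(x;\tau)$, if $F(x;\cdot)$ vanishes at the predecessors |
|---|---|---|
| $(u,u)$ | none | $f(x,u)$ |
| $(u,v)$ | $(u,u)$ | $\frac12f'(x,u)d$ |
| $(u,u,u)$ | none | $f(x,u)$ |
| $(u,u,v)$ | $(u,u,u)$ | $\frac13f'(x,u)d$ |
| $(u,v,v)$ | $(u,u,u),\ (u,u,v)$ | $\frac16d^Tf''(x,u)d$ |
| $(u,v,w)$ | $(u,u,u),\ (u,u,v),\ (u,v,v),\ (u,u,w)$ | $\frac16d^Tf''(x,u)e$ |

The last column follows by expanding $F$ around $u$. Two properties can be read off the table.

- **(P1)** A predecessor of $\tau$ stands in an earlier row, and its own predecessors are predecessors of $\tau$.
- **(P2)** If $g_1,\dots,g_m$ are distinct, then every predecessor of $g_\alpha$ has the form $g_\beta$ with $\beta<\alpha$.

**Definition 1** *Let $Y\subset Q$. A tuple $\tau\in T^D$ is $Y$-admissible if $F(x;\sigma)=0$ for all $x\in Y$ and all predecessors $\sigma$ of $\tau$.*

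**Lemma 1** *Let $\tau$ be $Y$-admissible.*

*(a) If $x\in Y$ and $f(x,t)\le0$ for all $t\in\operatorname{conv}\tau$, then $F(x;\tau)\le0$.*

*(b) If $Y$ is convex, then $F(\cdot;\tau)$ is convex on $Y$.*

**Proof.** It suffices to find a curve $t(\varepsilon)\in\operatorname{conv}\tau$ and constants $N>0$, $q\ge0$, all independent of $x$, such that

$$F(x;\tau)=\lim_{\varepsilon\downarrow0}\frac{f(x,t(\varepsilon))}{N\varepsilon^q}\qquad\forall x\in Y.\tag{3}$$

If all entries of $\tau$ equal $u$, take $t(\varepsilon)=u$, $N=1$, $q=0$. For the tuples $(u,v)$, $(u,u,v)$ and $(u,v,v)$, take $t(\varepsilon)=(1-\varepsilon)u+\varepsilon v$. By (2), formula (3) holds with $(N,q)=(2,1)$, $(3,1)$ and $(3,2)$, respectively.

For $\tau=(u,v,w)$, take

$$t(\varepsilon)=(1-\varepsilon^2-\varepsilon^3)u+\varepsilon^2v+\varepsilon^3w.$$

In (2), the terms of orders $0,2,3,4$ in $\varepsilon$ belong to $(u,u,u)$, $(u,u,v)$, $(u,u,w)$, $(u,v,v)$, and they vanish. The term of $\tau$ has order 5, and the remaining terms have order at least 6. Hence (3) holds with $(N,q)=(6,5)$. ■

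Lemma 1 is an instance of the principle that a vertex coefficient of the Newton polytope inherits the sign of the polynomial (cf. [20]). The next lemma is known for probability simplices [2]. We prove the form that we need.

**Lemma 2** *Every sequence in a convex polytope $T$ has a subsequence of the form*

$$t_k=\sum_{i=1}^m\varepsilon_{ik}g_i,\qquad \varepsilon_{ik}>0,\quad\sum_{i=1}^m\varepsilon_{ik}=1,\quad\lim_{k\to\infty}\frac{\varepsilon_{i+1,k}}{\varepsilon_{ik}}=0\ \ (i<m),\tag{4}$$

*with fixed distinct points $g_1,\dots,g_m\in T$.*

**Proof.** We use induction on $\dim T$. We may assume that $t_k\to g_1$. If $t_k=g_1$ infinitely often, take $m=1$. This covers the case $\dim T=0$.

Otherwise we may assume $t_k\ne g_1$ for all $k$. Let $t_k'$ be the last point of $T$ on the ray from $g_1$ through $t_k$. The face of $T$ that has $t_k'$ in its relative interior does not contain $g_1$, since otherwise the ray could be prolonged in $T$. Along a subsequence this face is a fixed face $T'$, and $\dim T'<\dim T$.

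Write $t_k=(1-\delta_k)g_1+\delta_kt'_k$ with $\delta_k>0$. Since $g_1$ has positive distance from $T'$, we have $\delta_k\to0$. Applying the induction hypothesis to $t_k'\in T'$ gives (4). ■

For a nonempty set $Y\subset Q$, let $E(Y)$ be the linear span of the functions $F(\cdot;\tau)$, $\tau\in T^D$, restricted to $Y$. Its dimension is at most $\binom{s+D}{D}$. Fix any norm on it. Let $\mathcal V(Y)\subset E(Y)$ consist of the finite nonnegative combinations of the functions $F(\cdot;\tau)$ with $Y$-admissible $\tau$. No closure is taken in this definition.

**Definition 2** *A nonempty convex set $Y\subset Q$ is regular if an inequality*

$$\sum_{i=1}^m\lambda_iF(x;\tau_i)\ge0\qquad\forall x\in Y,\tag{5}$$

*with $\lambda_i>0$ and $Y$-admissible $\tau_i$, can hold only when all the functions $F(\cdot;\tau_i)$ vanish on $Y$.*

Expanding elements of $\mathcal V(Y)$ into their generators, we see that a regular set has the following property.

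- **(R)** Every convex combination of nonzero elements of $\mathcal V(Y)$ takes a negative value somewhere on $Y$. In particular, it is nonzero.

Consider the compact set of normalized constraints and their limits,

$$\Phi(Y):=\operatorname{cl}\big\{f(\cdot,t)/\|f(\cdot,t)\|:\ t\in T,\ f(\cdot,t)\ne0\text{ in }E(Y)\big\}.$$

The following lemma is the main step of the paper.

**Lemma 3** *If $Y$ is regular, then $\Phi(Y)\subset\mathcal V(Y)\setminus\{0\}$.*

**Proof.** Let $\varphi=\lim f(\cdot,t_k)/\|f(\cdot,t_k)\|$, so that $\|\varphi\|=1$. By Lemma 2 we may assume that $t_k$ has the form (4). Let $S$ be the set of words $\alpha$ with $F(\cdot;g_\alpha)\ne0$ in $E(Y)$. It is nonempty by (2). Let $S_0$ be the set of its minimal elements for the order $<$.

If $\alpha\in S_0$, then by (P2) the polar form vanishes on $Y$ at all predecessors of $g_\alpha$. Hence $g_\alpha$ is $Y$-admissible, and $F(\cdot;g_\alpha)\in\mathcal V(Y)\setminus\{0\}$.

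If $\alpha\in S\setminus S_0$, then $\beta<\alpha$ for some $\beta\in S_0$. By (4), $\varepsilon_k^\alpha/\varepsilon_k^\beta\to0$.

Put $\sigma_k=\sum_{\alpha\in S_0}N_\alpha\varepsilon_k^\alpha$. Along a subsequence, $N_\alpha\varepsilon_k^\alpha/\sigma_k\to\mu_\alpha$ for $\alpha\in S_0$, where $\mu_\alpha\ge0$ and $\sum\mu_\alpha=1$. Then (2) gives

$$\frac{f(\cdot,t_k)}{\sigma_k}\ \longrightarrow\ \psi:=\sum_{\alpha\in S_0}\mu_\alpha F(\cdot;g_\alpha)\in\mathcal V(Y).$$

By (R), $\psi\ne0$. Therefore $\varphi=\psi/\|\psi\|\in\mathcal V(Y)$. ■

We also need a classical theorem of the alternative (cf. [6]).

**Lemma 4** *Let $Y$ be a nonempty convex set. Let $\Psi$ be a nonempty compact set of convex functions in a finite-dimensional space of real functions on $Y$. If no $x\in Y$ satisfies $\psi(x)<0$ for all $\psi\in\Psi$, then some element of $\operatorname{conv}\Psi$ is nonnegative on $Y$.*

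**Proof.** Take $x_1,\dots,x_m\in Y$. Suppose that the compact convex set $\{(\psi(x_1),\dots,\psi(x_m)):\psi\in\operatorname{conv}\Psi\}$ misses $\mathbb R^m_+$. Strict separation gives weights $\mu_i\ge0$, $\sum\mu_i=1$, with $\sum\mu_i\psi(x_i)<0$ for all $\psi\in\Psi$. Then $\psi(\sum\mu_ix_i)<0$ for all $\psi\in\Psi$, contrary to the hypothesis.

Thus the compact sets $\{\psi\in\operatorname{conv}\Psi:\psi(x)\ge0\}$, $x\in Y$, have the finite intersection property. Hence they have a common point. ■

**Proposition 1** *Let $Y$ be regular.*

*(a) If $\tau$ is $Y$-admissible and $F(\cdot;\tau)$ does not vanish identically on $Y$, then $F(x;\tau)<0$ for some $x\in X\cap Y$.*

*(b) If $\nu\in\mathbb R$ and $c\ge\nu$ on $X\cap Y$, then there are $Y$-admissible tuples $\tau_1,\dots,\tau_m$, $0\le m\le n$, and numbers $\lambda_i>0$ such that*

$$c(x)+\sum_{i=1}^m\lambda_iF(x;\tau_i)\ge\nu\qquad\forall x\in Y.\tag{6}$$

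**Proof.** By Lemma 1, all elements of $\mathcal V(Y)$ are convex. Each $f(\cdot,t)$ is either zero on $Y$ or a positive multiple of an element of $\Phi(Y)$. So a point of $Y$ at which all elements of $\Phi(Y)$ are negative belongs to $X$.

(a) Put $\Psi=\Phi(Y)\cup\{F(\cdot;\tau)\}$. By Lemma 3 and (R), no element of $\operatorname{conv}\Psi$ is nonnegative on $Y$. Lemma 4 gives the required point.

(b) The set $\Psi=\Phi(Y)\cup\{c-\nu\}$ satisfies the hypothesis of Lemma 4. So some convex combination of its elements is nonnegative on $Y$. By Lemma 3 and (R), the weight of $c-\nu$ in it is positive. Dividing by this weight and using Lemma 3 again, we obtain (6) with some finite $m$, where every $F(\cdot;\tau_i)$ is nonzero on $Y$.

It remains to bound $m$. The convex sets

$$\{x\in Y:c(x)<\nu\},\qquad\{x\in Y:F(x;\tau_i)<0\},\quad i=1,\dots,m,$$

have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. Apply Lemma 4 to the corresponding functions. By (R), the function $c-\nu$ must occur with positive weight. This gives (6) with at most $n$ tuples. ■

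## 3 Optimality criteria

### 3.1 Immobile tuples. The regularized set and an algorithm that determines it

From now on, $X\ne\emptyset$.

**Definition 3** *A tuple is admissible if it is $X$-admissible. It is immobile if it is admissible and $F(x;\tau)=0$ for all $x\in X$. The regularized set of problem (1) is*

$$\bar Q:=\{x\in Q:\ F(x;\tau)=0\ \text{for all immobile tuples }\tau\}.$$

The tuple $(u,\dots,u)$ is immobile exactly when $u$ is an immobile index. By Lemma 1,

$$F(x;\tau)\le0\quad\text{for all }x\in X\text{ and all admissible }\tau.\tag{7}$$

The following algorithm finds $\bar Q$ without prior knowledge of $X$. It follows the scheme of facial reduction [4] and of the DIIS algorithm of [10].

Set $Q_0=Q$ and $k=0$.

*General iteration.* If $Q_k$ is regular, stop. Otherwise choose a finite set $\mathcal T_k$ of $Q_k$-admissible tuples that satisfies (5) for $Y=Q_k$ with positive weights, and whose functions $F(\cdot;\tau)$ do not all vanish on $Q_k$. Put

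$$Q_{k+1}:=\{x\in Q_k:\ F(x;\tau)\le0\ \ \forall\tau\in\mathcal T_k\},\tag{8}$$

increase $k$ by one, and repeat.

**Proposition 2** *The algorithm stops at some $k_*\le\binom{s+D}{D}$, and $k_*\le n$ if $f$ is affine in $x$. All tuples in $\mathcal T_*:=\bigcup_{k<k_*}\mathcal T_k$ are immobile, and $Q_{k_*}=\bar Q$. In particular, $\bar Q$ is convex and regular. A tuple is admissible if and only if it is $\bar Q$-admissible.*

**Proof.** By Lemma 1 and induction, every $Q_k$ is convex and contains $X$. By (5) and (8), the functions $F(\cdot;\tau)$, $\tau\in\mathcal T_k$, vanish on $Q_{k+1}$. One of them is nonzero on $Q_k$, so $\dim E(Q_{k+1})<\dim E(Q_k)$. If $f$ is affine in $x$, the same fact gives $\dim Q_{k+1}<\dim Q_k$. This proves the bounds on $k_*$.

Since $X\subset Q_{k+1}\subset Q_k$, the tuples in $\mathcal T_k$ are immobile. Hence (8) and induction give $\bar Q\subset Q_{k_*}$.

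For the reverse inclusion, we show that $F(\cdot;\tau)$ vanishes on $Q_{k_*}$ for every immobile $\tau$. We use induction on the row of $\tau$ in the table. By (P1), the predecessors of $\tau$ are immobile and stand in earlier rows. Thus $\tau$ is $Q_{k_*}$-admissible. If $F(\cdot;\tau)$ were nonzero on the regular set $Q_{k_*}$, Proposition 1(a) would give $x\in X$ with $F(x;\tau)<0$. This contradicts immobility. Hence $Q_{k_*}=\bar Q$.

Finally, the predecessors of an admissible tuple are immobile by (P1), so the tuple is $\bar Q$-admissible. The converse follows from $X\subset\bar Q$. ■

**Remark 1** *If $f$ is affine in $x$ and $Q$ is a polyhedron, then $\bar Q$ is a polyhedron. Admissibility of a tuple then means that at most four affine functions vanish on $\bar Q$. The algorithm is finite, but we make no claim about the cost of an iteration.*

### 3.2 Optimality conditions

For $T'\subset T$, let $(P_{T'})$ denote problem (1) with $T'$ in place of $T$.

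**Theorem 1** *Let Assumption A hold, and let $x^0\in X$. The following statements are equivalent.*

*(i) The point $x^0$ is optimal in problem (1).*

*(ii) There are admissible tuples $\tau_1,\dots,\tau_m$, $0\le m\le n$, and numbers $\lambda_i>0$ such that $F(x^0;\tau_i)=0$ for all $i$, and $x^0$ minimizes the convex function*

$$c(x)+\sum_{i=1}^m\lambda_iF(x;\tau_i)$$

*on the convex set $\bar Q$.*

*(iii) The point $x^0$ is optimal in $(P_{T'})$ for some union $T'$ of at most $n$ simplices in $T$, each with at most $D$ vertices.*

**Proof.** (i) ⇒ (ii). By Proposition 2, we may apply Proposition 1(b) with $Y=\bar Q$ and $\nu=c(x^0)$. This gives (6) with admissible tuples. Substituting $x=x^0$ and using (7), we get $F(x^0;\tau_i)=0$ for all $i$. Now (6) says that $x^0$ is a minimizer. The function is convex by Lemma 1(b).

(ii) ⇒ (iii). Put $\mathcal T=\mathcal T_*\cup\{\tau_1,\dots,\tau_m\}$. For $\tau\in\mathcal T$ consider the convex set

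$$X_\tau:=\{x\in Q:\ f(x,t)\le0\ \ \forall t\in\operatorname{conv}\tau\}.$$

Let $x$ be a point of $Q$ that belongs to all these sets. If $x\in Q_k$ and $k<k_*$, then Lemma 1(a) and (8) give $x\in Q_{k+1}$. Hence $x\in\bar Q$. The tuples $\tau_i$ are $\bar Q$-admissible, so Lemma 1(a) also gives $F(x;\tau_i)\le0$. Therefore (ii) implies $c(x)\ge c(x^0)$.

Thus the set $C=\{x\in Q:c(x)<c(x^0)\}$ and the finitely many sets $X_\tau$ have no common point. By Helly's theorem, some subfamily of at most $n+1$ of them has no common point. This subfamily includes $C$, since all the sets $X_\tau$ contain $x^0$. Let $T'$ be the union of the at most $n$ simplices $\operatorname{conv}\tau$ that correspond to its other members. Then $x^0$ is optimal in $(P_{T'})$.

(iii) ⇒ (i). The feasible set of $(P_{T'})$ contains $X$. ■

**Remark 2** *Suppose that the optimal value of (1) is finite, whether or not it is attained. The same proof, with this value in place of $c(x^0)$, gives a union $T'$ as in (iii) for which $(P_{T'})$ has the same optimal value.*

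For linear constraints, the set $\bar Q$ can be removed from the criterion. Let

$$f(x,t)=a(t)^Tx+a_0(t),\qquad Q=\{x:\ h_i^Tx=b_i,\ i\in I_1;\ \ h_i^Tx\le b_i,\ i\in I_2\},\tag{9}$$

where $a$ and $a_0$ are polynomials of degree at most $D$, and $I_1$, $I_2$ are finite. Denote by $a(\tau)\in\mathbb R^n$ the polar form of $a$. It is the gradient of $F(\cdot;\tau)$.

**Theorem 2** *Let Assumption A and (9) hold, and let $c$ be finite and convex on $\mathbb R^n$. A point $x^0\in X$ is optimal in problem (1) if and only if there exist $\xi\in\partial c(x^0)$, admissible tuples $\tau_1,\dots,\tau_m$ with $0\le m\le n$, and numbers $\lambda_k>0$ and $\rho_i$, such that*

$$\xi+\sum_{k=1}^m\lambda_ka(\tau_k)+\sum_{i\in I_1\cup I_2}\rho_ih_i=0,\tag{10}$$

$$F(x^0;\tau_k)=0,\ \ k=1,\dots,m;\qquad\rho_i\ge0,\ \ \rho_i(h_i^Tx^0-b_i)=0,\ \ i\in I_2.\tag{11}$$

**Proof.** Suppose that (10) and (11) hold. For $x\in X$, relation (7) gives

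$$c(x)-c(x^0)\ge\xi^T(x-x^0)=-\sum_k\lambda_kF(x;\tau_k)-\sum_i\rho_i(h_i^Tx-b_i)\ge0.$$

Conversely, let $x^0$ be optimal, and let $\mathcal T$ be the finite set of admissible tuples from the proof of Theorem 1. The polyhedron

$$\{x\in Q:\ F(x;\tau)\le0\ \ \forall\tau\in\mathcal T\}$$

contains $x^0$ by (7). It lies in $\bar Q$ by (8) and Proposition 2. By Theorem 1(ii), $x^0$ minimizes $c$ on this polyhedron.

The Karush–Kuhn–Tucker theorem for a finite convex function under finitely many affine constraints [21, §28] now gives (10) and (11) with finitely many tuples. By Carathéodory's theorem for cones, the vector $\sum_k\lambda_ka(\tau_k)\in\mathbb R^n$ is a positive combination of at most $n$ of the vectors $a(\tau_k)$. ■

By the table, conditions (10) and (11) involve only derivatives of order at most two with respect to the index.

**Remark 3** *Theorems 1 and 2 also hold for finitely many systems $f_j(x,t)\le0$, $t\in T_j$, each satisfying Assumption A. A tuple is then taken from a single $T_j$, with the polar form of $f_j$. The space $E(Y)$ is spanned by all these polar forms. In Lemma 3 one first passes to a subsequence with constant $j$, and the remaining arguments are unchanged. This covers constraints that are piecewise cubic on a finite union of polytopes.*

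### 3.3 Example

Consider the problem

$$\min_{x\in\mathbb R}\ (-x)\quad\text{s.t. }\ xt_1t_2-t_1^3-t_2^2\le0\ \ \forall t\in[0,1]^2.\tag{12}$$

Every $x\le0$ is feasible. The indices $t=(\varepsilon^2,\varepsilon^3)$ give $x\le2\varepsilon$, so $X=(-\infty,0]$ and $x^0=0$ is optimal.

The only active index at $x^0$ is $u=(0,0)$. The function $a(t)=t_1t_2$ vanishes at $u$, so the classical multiplier rule fails. The first derivatives of $a$ also vanish at $u$. Hence first-derivative terms, which suffice for semidefinite constraints, do not help either.

Take $v=(1,0)$, $w=(0,1)$ and $\tau=(u,v,w)$. For every $x$ we have $f(x,u)=0$, $f'(x,u)=0$ and $v^Tf''(x,u)v=0$. So $\tau$ is admissible, and

$$F(x;\tau)=\tfrac16v^Tf''(x,u)w=x/6.$$

Conditions (10) and (11) hold with this single tuple and $\lambda_1=6$.

## 4 Comparison with other forms of optimality conditions

Consider first the linear SDP problem of [10]. It minimizes $c^Tx$ over the polyhedron (9) subject to $\mathcal A(x)=A_0+\sum_jx_jA_j\preceq0$. Let

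$$\mathcal M=\{l\in\mathbb R^s:\ \mathcal A(x)l=0\ \ \forall x\in X\}$$

be the subspace of immobile indices, and let the columns of $M$ and $N$ be bases of $\mathcal M$ and $\mathcal M^\perp$. Write $A\bullet B=\operatorname{trace}(AB)$.

Theorem 2 of [10] states that $x^0\in X$ is optimal if and only if there are $\Pi\succeq0$, $\Gamma$ and $\rho$, with $\rho$ as in (11), such that

$$(N\Pi N^T+M\Gamma^T)\bullet A_j+c_j+\sum_i\rho_ih_{ij}=0,\ \ j=1,\dots,n,\qquad N\Pi N^T\bullet\mathcal A(x^0)=0.\tag{13}$$

The sufficiency of (13) is immediate. Its necessity is the case $D=2$, $T=[-1,1]^s$, $F(x;u,v)=u^T\mathcal A(x)v$ of our Theorem 2. Indeed, a pair $(u,v)$ with $u\ne v$ is admissible exactly when $u\in\mathcal M$, and then its term has the form $M\Gamma^T\bullet A_j$. For a pair $(v,v)$, write $v=N\theta+u$ with $u\in\mathcal M$. Then

$$v^TA_jv=\big(N\theta\theta^TN^T+u(2N\theta+u)^T\big)\bullet A_j,\qquad \theta^TN^T\mathcal A(x^0)N\theta=v^T\mathcal A(x^0)v=0.$$

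Summing these terms gives (13). It is shown in [10] that, for $Q=\mathbb R^n$, conditions (13) are equivalent to those obtained from the duals in [17, 18].

If $D=2$ and $T$ is the standard simplex, the admissible pairs give the linear inequalities attached to immobile indices in copositive programming [12, 13]. Every polytope is an affine image of a simplex. So for linear constraints of degree two, the existence of multipliers in Theorem 2 is known in substance. To our knowledge, the criteria for degree three and the CQ-free reduction to $n$ simplices for general convex constraints are new.

The form of Theorem 1(ii), a Lagrangian minimized over a smaller set, goes back to [4]. There the multiplier lies in the dual of a face of the constraint cone. In our setting that cone consists of the polynomials nonnegative on $T$. Lemma 3 adds that the multiplier can be taken as a finite sum of polar values of the kinds listed in the table.

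Theorem 1(iii) is the CQ-free counterpart of the reduction to $n$ points in [3]. Segments replace the points in degree two, and triangles replace them in degree three.

For example, let $\mathcal A(x)$ be any symmetric matrix function on a convex set $Q$ such that $l^T\mathcal A(x)l$ is convex for every $l$, and let $c$ be convex. Replace each segment in (iii) by a plane through the origin that contains it. It follows that a feasible point is optimal under $\mathcal A(x)\preceq0$ if and only if it is optimal under at most $n$ inequalities

$$V_i^T\mathcal A(x)V_i\preceq0,\qquad V_i\in\mathbb R^{s\times2}.$$

## 5 Sharpness of the reduction

### 5.1 The number and the dimension of the simplices

**Proposition 3** *For $D\in\{2,3\}$ and every $n\ge1$, there is a linear problem that satisfies Assumption A and has an optimal point $x^0$ with the following property. Suppose that $x^0$ is optimal in $(P_{T'})$, where $T'$ is the union of finitely many simplices in $T$ with at most $D$ vertices each. Then at least $n$ of these simplices have dimension $D-1$.*

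**Proof.** Let $T$ be a simplex with $nD$ vertices. Split them into $n$ groups of size $D$, which span disjoint faces $T_1,\dots,T_n$. Let $y_i$ be the barycentric coordinate of the second vertex of group $i$. If $D=3$, let $z_i$ be that of the third vertex. Let $\mu_i$ be the sum of the barycentric coordinates of the vertices outside group $i$. Put

$$(p_i,q_i)=\begin{cases}(y_i^2,\ y_i),&D=2,\\(y_i^3+z_i^2,\ y_iz_i),&D=3,\end{cases}\qquad p=\sum_{i=1}^n\big(p_i+\mu_i(1-\mu_i)\big).$$

Consider

$$\min_{x\in\mathbb R^n}\ \Big(-\sum_{i=1}^nx_i\Big)\quad\text{s.t. }\ \sum_{i=1}^nx_iq_i(t)-p(t)\le0\ \ \forall t\in T.$$

On $T_i$ the constraint reads $x_iq_i\le p_i$, and the ratio $q_i/p_i$ is unbounded there (for $D=3$, see (12)). Hence $X=\{x:x\le0\}$, and $x^0=0$ is optimal.

Let $\Delta\subset T$ be a simplex with at most $D$ vertices that is not a $(D-1)$-dimensional subset of $T_i$. We claim that $q_i\le\kappa p$ on $\Delta$ for some constant $\kappa$.

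The set $\Delta'=\Delta\cap T_i$ is a face of $\Delta$, possibly empty, of dimension at most $D-2$. We first check that $q_i\le\kappa_1p_i$ on $\Delta'$. The only zero of $p_i$ in $T_i$ is the first vertex of group $i$. If $\Delta'$ misses this vertex, the bound follows by compactness. If $\Delta'$ equals this vertex, then $q_i=0$ on it.

In the remaining case, $D=3$ and $\Delta'$ is a segment that starts at this vertex. Then either $q_i=0$ on $\Delta'$, or $z_i=ry_i$ on $\Delta'$ with $r>0$. In the latter case $q_i=z_i^2/r\le p_i/r$.

Next, $q_i\le\kappa_1p_i+\kappa_2\mu_i$ on $\Delta$. If $\Delta'=\emptyset$, this holds because $\mu_i$ has a positive minimum on $\Delta$. Otherwise, $\mu_i$ is positive at the vertices of $\Delta$ outside $T_i$, so the distance from $t\in\Delta$ to $\Delta'$ is at most a constant times $\mu_i(t)$. The bound then follows because $q_i-\kappa_1p_i$ is Lipschitz on $T$.

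Where $\mu_i\le1/2$, we have $\mu_i\le2\mu_i(1-\mu_i)\le2p$, so $q_i\le(\kappa_1+2\kappa_2)p$. Where $\mu_i\ge1/2$, we have $q_i\le1-\mu_i\le2p$. This proves the claim.

Suppose now that, for some $i$, none of the simplices forming $T'$ is a $(D-1)$-dimensional subset of $T_i$. By the claim, a small positive multiple of the $i$-th unit vector is feasible in $(P_{T'})$, so $x^0$ is not optimal there. Hence each of the $n$ disjoint faces $T_i$ contains one of the simplices, of dimension $D-1$. ■

### 5.2 Degree four and non-polyhedral index sets

In degree four, no bound on the dimension of the simplices is possible other than $s$ itself. The example uses the chain of squares familiar from lower bounds on Łojasiewicz exponents [8]. A related contrast between degrees three and four occurs for local minima of polynomials [1].

**Proposition 4** *Let $s\ge2$, $T=[-1,1]^s$ and*

$$p(t)=\sum_{i=1}^{s-1}(t_{i+1}-t_i^2)^2+t_s^4.$$

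*The point $x^0=0$ is optimal in the problem*

$$\min_{x\in\mathbb R}\ (-x)\quad\text{s.t. }\ xt_s^2-p(t)\le0\ \ \forall t\in T.$$

*It is not optimal in $(P_{T'})$ for any $T'\subset T$ contained in finitely many affine hyperplanes.*

**Proof.** The point $0$ is feasible. On the curve $t_i=\varepsilon^{2^{i-1}}$, $\varepsilon>0$, the constraint reads $x\le t_s^2$. So $0$ is optimal.

For the second statement, it suffices to show that $p/t_s^2$ has a positive lower bound on $\{t\in H\cap T:t_s\ne0\}$ for every hyperplane $H$. Suppose that $p/t_s^2\to0$ along a sequence in this set. Then $t_s\to0$, and $t_{i+1}-t_i^2=o(|t_s|)$ for all $i<s$.

Assume that $t_{i+1}\to0$ and that eventually $|t_{i+1}|\ge|t_s|>0$. This is true for $i=s-1$. Then $t_i^2=t_{i+1}(1+o(1))$. Hence $t_i\to0$, $t_{i+1}/t_i\to0$, and eventually $|t_i|\ge|t_s|$.

By downward induction, all coordinates are eventually nonzero, $t_1\to0$, and $t_{i+1}/t_i\to0$ for all $i<s$. Let $\beta_0+\sum_i\beta_it_i=0$ be the equation of $H$. Its first term with a nonzero coefficient dominates all the others along the sequence. So the sequence cannot lie in $H$, a contradiction. ■

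The assumption on $T$ is also necessary. We use Mirkil's theorem [15]: a closed convex cone in a finite-dimensional space is polyhedral if all its two-dimensional projections are closed.

**Proposition 5** *Let $T\subset\mathbb R^s$ be a compact convex set that is not a polytope. Then there is a linear problem (1) with $Q=\mathbb R^2$ and $f$ affine in $t$, for which $x^0=0$ is optimal, but is not optimal in $(P_{T'})$ for any finite union $T'$ of simplices in $T$.*

**Proof.** The closed convex cone $K=\{\lambda(1,t):\lambda\ge0,\ t\in T\}$ is not polyhedral. Hence $\pi(K)$ is not closed for some linear map $\pi:\mathbb R^{s+1}\to\mathbb R^2$. Choose $b\in\operatorname{cl}\pi(K)\setminus\pi(K)$, and put

$$c(x)=-b^Tx,\qquad f(x,t)=\pi(1,t)^Tx.$$

Every feasible $x$ satisfies $b^Tx\le0$, so $0$ is optimal.

The constraints indexed by a simplex are equivalent to those indexed by its vertices. Thus $(P_{T'})$ is a linear program. If $0$ were optimal in it, Farkas' lemma would give $b\in\pi(K)$, a contradiction. ■

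## 6 Conclusions

The criterion of [10] for linear SDP extends, without any CQ, to convex SIP problems on a polytope whose constraint function has degree at most three in the index. Immobile tuples take the place of the subspace of immobile indices. Optimality is characterized by at most $n$ admissible tuples, and the index set can be reduced to at most $n$ triangles, or $n$ segments in degree two.

Both the number and the dimension of these simplices are best possible. The reduction cannot be extended to all problems of degree four, nor to all problems on a given compact convex index set that is not a polytope. It remains open which special classes of constraints of higher degree admit a reduction independent of the dimension of the index set.
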